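\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\TTC}{\mathrm{TTC}}
\newcommand{\step}[1]{\smallskip\noindent$\bullet$~\textbf{Step #1.}}

\title{The Value of Dissent in Sequential Multi-type\\ Resource Allocation with Random Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential mechanisms allocate $p$ types of items to $n$ agents one type at a time. They are designed for agents whose lexicographic preferences rank the types in the order of allocation. We ask how much a single, fully informed agent can gain when she ranks the types in the opposite order. The conditional preferences of the others are random, and the local mechanisms are strategyproof, non-bossy and Pareto-optimal, with roles assigned by independent public lotteries. The agent's \emph{score} is the largest $k$ such that she receives her favorite items of her $k$ most important types. Truthful reporting gives an expected score of at most $3$. We show that under uniformly random preferences her best report gives a score linear in $p$, with constants that depend neither on $n$ nor on the local mechanisms. For fixed $n$ and one local mechanism used for every type, we determine the limiting score per type exactly. Serial dictatorship is the unique minimizer of this rate, with value $\ln(n!)/(n\ln n)$ in the uniform case. Finally, for fixed $n$ and uniformly random preferences, the best score of an agent who may read only $p^c$ rows of the others' preference tables, $c>1$, is $\Theta(\log p)$.
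\end{abstract}

\section{Introduction}
Consider a department that gives each new student an advisor, then a project, then a teaching duty, and so on down to a desk, with a separate committee in charge of each decision. Which project a student wants depends on her advisor, and which desk she wants may depend on everything else. This is a multi-type resource allocation problem (MTRA)~\citep{Moulin95,Mackin16}, solved by a \emph{sequential mechanism} that runs one \emph{local} mechanism per type in a fixed order $O$.

\citet{Sikdar21} show that if the local mechanisms are strategyproof and non-bossy, then the sequential mechanism is strategyproof for \emph{$O$-legal lexicographic} preferences, under which every agent finds earlier types more important than later ones. They also show that the guarantee can fail when an agent has a different importance order. Against this failure they offer a computational barrier: it is NP-complete to decide whether a beneficial manipulation exists.

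These results do not say what is at stake. A student who cares most about her desk can use her choice of advisor to change the advisor of a rival, and with it the desk that the rival wants. This might be a rare opportunity, or one that disappears in large markets. It might also compound over many types.

We study this by placing one \emph{dissenter} among agents with random $O$-legal preferences, and ask: (1) \emph{in how many of her most important types can the dissenter obtain her favorite items?}, and (2) \emph{which local mechanisms limit her the most?}

\subsection{Contributions}
Throughout, the local mechanisms are strategyproof, non-bossy and Pareto-optimal. Their roles, such as priorities or endowments, are assigned by independent lotteries held before agents report. Except where we limit her queries, the dissenter knows the preferences of the others. Her \emph{score} is the largest $k$ such that she receives her favorite items of her $k$ most important types. A truthful dissenter has expected score at most $3$ (Proposition~\ref{prop:truth}).

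Our main results concern a dissenter whose importance order is the reverse of $O$. We show:
\begin{itemize}
\item In Theorem~\ref{thm:uniform}, that under uniformly random preferences she can score at least $k$ with probability at least $1-20(k/p)^{1/4}$. This holds for every number $n\ge2$ of agents and every choice of local mechanisms. Two types already give her a beneficial manipulation with probability at least $1/72$ (Proposition~\ref{prop:two}).
\item In Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate}, that for fixed $n$, and one mechanism $f$ used for every type, her best score divided by $p$ converges in probability to an explicit \emph{rate} $\rho(f)$. The conditional rankings may be i.i.d.\ from any distribution with full support. The limit is for complete dependency graphs, and random CP-nets of polynomial size come arbitrarily close to it. No other importance order has a higher rate.
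\item In Theorem~\ref{thm:sd}, that for each such distribution, serial dictatorship is the unique minimizer of $\rho$. For ten agents and uniform rankings, the rate is about $0.66$ under serial dictatorship and $0.73$ under top trading cycles.
\end{itemize}

Finally, Theorem~\ref{thm:effort} shows what remains of the computational barrier for fixed $n$. Polynomially many random guesses yield a score of order $\log p$. With complete dependency graphs, no algorithm that reads polynomially many rows of the others' tables does better by more than a constant factor.

\section{Related Work and Discussion}
The closest work is that of \citet{Sikdar21}, whose model we use. \citet{Mackin16} bound the worst-case ranks that myopic and strategic agents receive when they pick items type by type. \citet{Hosseini15} show that repeating random serial dictatorship is manipulable when preferences evolve with past assignments, which is the same channel of influence as ours. We are not aware of earlier bounds on the typical gain from it.

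The question of whether worst-case hardness protects typical instances comes from voting~\citep{Friedgut08}. In two-sided matching, the fraction of participants who can manipulate vanishes in large random markets under regularity conditions~\citep{Kojima09}. Our bounds in Section~\ref{sec:any} do not weaken as $n$ grows.

Our class of local mechanisms was characterized by \citet{Pycia17} and \citet{Bade20}. Extending \citet{Knuth96} and \citet{Abdulkadiroglu98}, Bade proves that all of them induce the same lottery over allocations when roles are random. They are therefore indistinguishable at any fixed profile of reports, and yet their rates differ. The reason is that they spread opportunities differently across roles. That top trading cycles treats roles more equally than serial dictatorship is known in several forms~\citep{Harless18,Freeman21,Long21}. Long and Velez also use Bade's theorem to fix totals across roles, as we do in Theorem~\ref{thm:sd}.

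Theorem~\ref{thm:rate} treats the dissenter's reports much like the words of a random tree code~\citep{Jelinek69}. Its proof combines a second moment argument in the style of the mutual covering lemma~\citep{ElGamal81}, size-biasing~\citep{Lyons95}, and the entropy inequality of \citet{Han78}.

\section{Preliminaries}
There are $n=m+1\ge2$ agents $0,1,\dots,m$ and $p$ types $D_1,\dots,D_p$, each a copy of a set $D$ of $n$ items. An allocation gives every agent one item of each type, and no item to two agents. We fix $O=[D_1\rhd\dots\rhd D_p]$ and write $t_+=\max(t,0)$.

\paragraph{Lexicographic Preferences.}
A lexicographic preference consists of an importance order on the types and a CP-net. The CP-net gives each type a set of more important types, its \emph{parents}, and a table. The table has one \emph{row}, a ranking of the items of the type, for each combination of items of the parents. Two bundles are compared at the most important type in which they differ, using the row selected by their common items. The preference is \emph{$O$-legal} if the importance order is $O$.

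\paragraph{Sequential and Local Mechanisms.}
A mechanism for one type is \emph{strategyproof} if no agent gains by misreporting. It is \emph{non-bossy} if no agent can change the allocation without changing her own item. It is \emph{Pareto-optimal} if no other allocation is ever weakly better for all agents. We call it \emph{regular} if it has all three properties. Examples are serial dictatorship (SD), where agents pick in a fixed order, and top trading cycles (TTC) with one item endowed to each agent.

The local mechanism $f_i$ for $D_i$ is obtained from a regular \emph{base} mechanism by assigning the agents to its $n$ roles uniformly at random. These assignments are independent across types and are announced in advance. In round $i$, the sequential mechanism applies $f_i$ to the rows selected by the agents' items from earlier rounds.

\paragraph{The Dissenter.}
Agents $1,\dots,m$ are \emph{conformers} and have $O$-legal preferences. They report truthfully, which is a dominant strategy~\citep[Proposition~2]{Sikdar21}. Agent $0$ is the \emph{dissenter}. Her importance order is fixed, and is the reverse of $O$ unless we say otherwise. Her favorite bundle is $h=(h_1,\dots,h_p)$. The \emph{score} of a bundle is the largest $k$ such that it agrees with $h$ on her $k$ most important types. She always prefers a higher score.

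She may submit any $O$-legal report, and in particular any sequence of $p$ rankings. We write $K$ for the highest score that she can obtain. She is \emph{truthful} if in each round she submits the optimistic or pessimistic projection of her preference~\citep{Sikdar21}. We use only two features of these projections. They depend only on her preference and her earlier items, and on her most important type they equal her true ranking.

\paragraph{Random Preferences.}
Let $\pi$ be a distribution on rankings of $D$ whose smallest probability $\pi_{\min}$ is positive, and let $\theta\in[0,1]$. In the model $\mathcal M(\pi,\theta)$, for every conformer and every type, each earlier type is a parent independently with probability $\theta$. All rows are then drawn independently from $\pi$. The dissenter's preference is independent of everything else, with $h$ uniformly distributed.

\emph{Impartial culture} is the case where $\theta=1$ and $\pi$ is uniform, so that each conformer has a uniformly random $O$-legal preference. When $\theta=1$, fixing a conformer's items of the first $s$ types selects a \emph{subtable}, which consists of all her later rows that are conditioned on these items. Different subtables at the same depth are i.i.d.

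\begin{example}
The following is essentially the counterexample of \citet[Proposition~1]{Sikdar21}. Let $n=p=2$ and $D=\{1,2\}$. The conformer wants item $x$ of $D_2$ whenever she holds item $x$ of $D_1$. The dissenter has $h=(1,2)$, and picks first in $D_1$ and second in $D_2$. If she takes item $1$ of $D_1$, the conformer receives $(2,2)$ and the score is $0$. If she takes item $2$, the conformer receives $(1,1)$ and the score is $1$.
\end{example}

\paragraph{Options.}
Let $f$ be regular. An item is an \emph{option} of an agent if some report gives it to her, the other reports being fixed. By strategyproofness, she receives the option that she ranks highest. By non-bossiness, each option determines the whole allocation. We use two known results.
\begin{itemize}
\item \emph{Monotonicity}~\citep[Lemma~1]{Svensson99}. If every item that an agent $j$ ranks above $f(P)(j)$ in $P'$ is also ranked above it by $j$ in $P$, for all $j$, then $f(P')=f(P)$.
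\item \emph{Equivalence}~\citep[Theorem~1]{Bade20}. At every profile, $f$ with uniformly random roles induces the same distribution on allocations as SD with a uniformly random order.
\end{itemize}
An item is an option exactly when ranking it first obtains it. By equivalence, the dissenter therefore has $(n+1)/2$ options on average over the roles, whatever the others report. Call a conformer \emph{exposed} in a round if the item she receives is an option of the dissenter. The expected number of exposed conformers is then $m/2$.

For an item $x$, let $V_x(P)$ be the set of agents who have $x$ as an option at $P$. For a set $U$ of agents, let $P^U$ be the profile in which the members of $U$ move $x$ to the top.

\begin{lem}\label{lem:options}
Some member of $U$ receives $x$ at $P^U$ if and only if $U\cap V_x(P)\neq\emptyset$. If none does, then $f(P^U)=f(P)$.
\end{lem}
\begin{proof}
If $j\in U$ receives $x$ at $P^U$, monotonicity gives $f(P^{\{j\}})=f(P^U)$, so $j\in V_x(P)$. If no member does, monotonicity gives $f(P)=f(P^{\{j\}})=f(P^U)$ for every $j\in U$. Then $j$ does not obtain $x$ by ranking it first, so $j\notin V_x(P)$.
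\end{proof}

\section{Manipulation in Markets of Any Size}\label{sec:any}
In this section $n\ge 2$ is arbitrary, and different types may have different base mechanisms.

\begin{prop}\label{prop:truth}
In $\mathcal M(\pi,\theta)$, a truthful dissenter with any importance order scores at least $k$ with probability at most $(3/4)^k$. Her expected score is at most $3$.
\end{prop}
\begin{proof}
Each round uses fresh rows and fresh roles. Her option sets in the $p$ rounds are therefore independent of each other and of $h$. Each contains $h_i$ with probability $(n+1)/(2n)\le3/4$.
\end{proof}

If her importance order were $O$, truthful reporting would be optimal, and this bound would apply to $K$ itself. It stops being optimal as soon as she cares most about the last type.

\begin{prop}\label{prop:two}
Under impartial culture, let $p\ge2$ and let $D_p$ be the dissenter's most important type. With probability at least $1/72$, truthful reporting loses $h_p$ to some conformer $l$, and the dissenter can obtain $h_p$ by taking $l$'s item of $D_{p-1}$.
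\end{prop}
\begin{proof}
Condition on her preference and on the roles and tables of the first $p-1$ types. Let $P$ be the profile in round $p$ when she is truthful. For a conformer $l$ exposed in round $p-1$, let $P'$ be the profile in round $p$ when she takes $l$'s item instead. Then $P'$ is obtained from $P$ by redrawing the rankings of a fixed set of conformers that includes $l$.

Let $J(P)$ indicate that the dissenter receives $h_p$ at $P$ and $l\in V_{h_p}(P)$. By Lemma~\ref{lem:options}, $\E J(P)$ is her probability of receiving $h_p$ at $P$ minus her probability of receiving it at $P^{\{l\}}$. By equivalence we may compute it for SD. There it is the probability that $l$ precedes her and that $h_p$ is still free at her position $t$:
\[
\E J(P)=\sum_{t=1}^n\frac1n\cdot\frac{t-1}{m}\cdot\frac{n-t+1}{n}=\frac{n+1}{6n}.
\]
Given the roles and the rankings that are not redrawn, $P$ and $P'$ are i.i.d. Hence $\E[J(P)J(P')]\ge(\E J(P))^2$.

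The event in the statement occurs for $l$ if $l$ ranks $h_p$ first in $P$, $l\in V_{h_p}(P)$, and the dissenter receives $h_p$ at $P'$. The last two conditions do not involve $l$'s ranking in $P$, and they hold when $J(P)J(P')=1$. So the event has probability at least $\frac1n(\frac{n+1}{6n})^2$. These events are disjoint for different $l$, and $m/2$ conformers are exposed on average. The total is at least $(n-1)(n+1)^2/(72n^3)\ge1/72$.
\end{proof}

To go further, the dissenter would like to displace one rival in each unimportant type. The difficulty is that displacing one agent may displace many others, who can become rivals in turn. We will show that such side effects help her when they are large, and do little harm when they are small.

We first measure how much of a threat each conformer is. Let $P$ be a profile for one type in which the dissenter ranks $x$ first. Let $P^{\downarrow}$ be the \emph{lowered} profile, in which every conformer moves $x$ to the bottom. By Pareto-optimality, the dissenter receives $x$ at $P^\downarrow$. If $l\in V_x(P^\downarrow)$, the \emph{depth} $d_l$ of conformer $l$ is the position of $f(P^\downarrow)(l)$ in her lowered ranking. Otherwise $d_l=0$. The next two lemmas are proved in the appendix.

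\begin{lem}\label{lem:depth}
(1) If every conformer $l$ ranks $x$ in a position greater than $d_l$, then $f(P)=f(P^\downarrow)$.

(2) If the roles and the conformers' lowered rankings are uniform and independent, then $\Pr(d_l\ge j)=\frac{n-j}{mj(j+1)}$ for $1\le j\le m$.
\end{lem}

\begin{lem}\label{lem:tail}
Let $\xi_1,\dots,\xi_k$ be independent copies of $m\ln\frac{n}{n-d_l}$, with $d_l$ as in Lemma~\ref{lem:depth}(2). Then $\E(\xi_1+\dots+\xi_k-L)_+\le112k/L$ for all $L\ge4k$.
\end{lem}

\begin{thm}\label{thm:uniform}
Under impartial culture, for every $n\ge2$, all regular base mechanisms, and all $1\le k\le p$, a dissenter with the reverse importance order satisfies
\[
\Pr(K<k)\le20\,(k/p)^{1/4}.
\]
\end{thm}
\begin{proof}
Put $u=(k/p)^{1/4}$, $L=5\sqrt{kp}$, $\sigma=L/m$ and $\varepsilon=5u$. We may assume $u\le1/20$. Condition on $h$. Call the last $k$ types \emph{targets} and the others \emph{free}. In each target $D_i$, the dissenter submits a fixed ranking with $h_i$ first.

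\step{1} We replace success by a survival time.

Generate each row of a target $D_i$ as follows. Draw a uniform ranking of the items other than $h_i$. Attach to the row $m$ independent Poisson \emph{clocks} on the time interval $[0,1]$, where clock $j$ rings at rate $\ln\frac{n-j+1}{n-j}$. Insert $h_i$ at the least position $j$ whose clock rings, or at position $n$ if none does. The position exceeds $j$ with probability $(n-j)/n$, so the row is uniform.

For $0\le s\le p-k$, consider the instance formed by the last $s+k$ types. A \emph{plan} is a sequence of reports for its $s$ free types. Run a plan, and continue through the targets using lowered profiles. This selects one row and one depth $d_{li}$ for each conformer $l$ and target $D_i$. We say that the plan \emph{uses} the first $d_{li}$ clocks of that row. Which clocks a plan uses does not depend on any rings. If none of them rings, then by Lemma~\ref{lem:depth}(1) the actual run coincides with the lowered run, and the dissenter receives $h_i$ in every target.

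Let $\Lambda_l=\sum_i\ln\frac{n}{n-d_{li}}$ be the total rate of the clocks of $l$ that the plan uses. Call the plan \emph{light} if $\sum_l(\Lambda_l-\sigma)_+\le\varepsilon$. A plan is \emph{alive} at time $\lambda$ if it is light and no clock that it uses rings in $[0,\lambda]$. Let $\tau_s$ be the supremum of the times in $[0,1]$ at which some plan is alive, with $\tau_s=0$ if no plan is light. It suffices to bound $\Pr(\tau_{p-k}<1)$.

For a fixed plan and a fixed $l$, the depths $d_{li}$ are independent across targets, since each round has fresh rows and roles. Lemma~\ref{lem:tail} and Markov's inequality give
\begin{equation}\label{eq:light}
\Pr(\tau_s=0)\le\frac{112k}{L\varepsilon}\le5u.
\end{equation}

\step{2} We attribute each failure to one conformer.

Write $\tau=\tau_s$. If $0<\tau<1$, then almost surely exactly one ring occurs at time $\tau$, and we call it \emph{fatal}. For $\lambda<\tau$, let $r_l(\lambda)$ be the total rate of the clocks of $l$ that are used by \emph{every} plan alive at $\lambda$.

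The Mecke equation~\citep[Theorem~4.1]{Last17} states that a Poisson process $\Xi$ with intensity $\nu$ satisfies $\E\sum_{e\in\Xi}G(e,\Xi)=\E\int G(e,\Xi\cup\{e\})\,\nu(de)$ for all measurable $G\ge0$. For almost every $\lambda$, a ring added at time $\lambda$ is fatal exactly when $\lambda<\tau$ and its clock is used by every plan alive at $\lambda$. So for every random function $\varphi\ge0$ that does not depend on the rings of $l$'s clocks in this instance,
\begin{equation}\label{eq:mecke}
\E\big[\one\{\text{a ring of $l$ is fatal}\}\,\varphi(\tau)\big]=\E\int_0^\tau r_l(\lambda)\varphi(\lambda)\,d\lambda .
\end{equation}
Define
\[
\psi_s=\sum_{l=1}^m\E\int_0^\tau\min(r_l(\lambda),\sigma)\,d\lambda .
\]
The $m$ terms are equal, because the model is symmetric in the conformers. We have $r_l(\lambda)\le\Lambda_l$ for any plan alive at $\lambda$, so $\sum_l(r_l(\lambda)-\sigma)_+\le\varepsilon$. Taking $\varphi=1$ in \eqref{eq:mecke} yields
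\begin{equation}\label{eq:psi}
\psi_s\le\Pr(0<\tau_s<1)\le\psi_s+\varepsilon .
\end{equation}

\step{3} We show that each additional free type prolongs survival.

\begin{claim}\label{cl:gain}
$\Pr(\tau_{s+1}<1)\le\Pr(\tau_s<1)$, and $\E\tau_{s+1}-\E\tau_s\ge\psi_s^2/(16L)$.
\end{claim}
\begin{proof}
Condition on the roles and rows of the first type of the instance with $s+1$ free types. Any report for this type selects one subtable for each conformer, and so leaves a copy of the instance with $s$ free types. Let $\tau$ be the survival time of the copy left by a report fixed in advance. Let $U$ be the set of conformers exposed under this report. For $l\in U$, let $\tau^l$ be the survival time of the copy left by taking $l$'s item. Then $\tau_{s+1}\ge\tau$, which gives the first assertion, and $\tau_{s+1}\ge\tau^l$.

Let $\Gamma$ be the conditional expectation of $\tau_{s+1}-\tau$. Each conformer's subtables in the copies defining $\tau$ and $\tau^l$ are either identical or i.i.d. So the pair $(\tau,\tau^l)$ is exchangeable, and
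\begin{equation}\label{eq:side}
\E(\tau-\tau^l)_+=\E(\tau^l-\tau)_+\le\Gamma .
\end{equation}
Conformer $l$ has different subtables in the two copies, so \eqref{eq:mecke} applies with $\varphi(\lambda)=(\tau^l-\lambda)_+$. At most one conformer has a fatal ring, and therefore
\begin{equation}\label{eq:aim}
\Gamma\ge\sum_{l\in U}\E\int_0^\tau r_l(\lambda)(\tau^l-\lambda)_+\,d\lambda .
\end{equation}

Let $v_l=\int_0^{\min(\tau,\tau^l)}\min(r_l(\lambda),\sigma)\,d\lambda$. The integral in \eqref{eq:aim} is at least $v_l^2/(2\sigma)$. Indeed, a mass $v_l$ of density at most $\sigma$ on $[0,\tau^l]$ contributes least when it is packed next to $\tau^l$. By \eqref{eq:side}, $\E v_l\ge\psi_s/m-\sigma\Gamma=(\psi_s-L\Gamma)/m$. Jensen's inequality now gives
\[
\Gamma\ge\frac{|U|}{m}\cdot\frac{(\psi_s-L\Gamma)_+^2}{2L}.
\]
If $L\Gamma\le\psi_s/2$, this implies $\Gamma\ge\frac{|U|}{m}\cdot\frac{\psi_s^2}{8L}$. If $L\Gamma>\psi_s/2$, the same bound holds because $\psi_s\le1$. The claim follows from $\E|U|=m/2$.
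\end{proof}

Since $0\le\tau_s\le1$, Claim~\ref{cl:gain} gives $\sum_{s<p-k}\psi_s^2\le16L$. So some $s$ has $\psi_s\le4\sqrt{L/(p-k)}\le9u$. For this $s$, \eqref{eq:light} and \eqref{eq:psi} give
\[
\Pr(\tau_{p-k}<1)\le\Pr(\tau_s<1)\le5u+9u+5u\le20u. \qedhere
\]
\end{proof}

\section{The Rate of Manipulation of Sequential Mechanisms}
We now fix $n$, a distribution $\pi$, and one regular base mechanism $f$ for all types, and let $p$ grow. Constants may depend on $n$, $\pi$ and $f$. \emph{With high probability} means with probability tending to $1$ as $p\to\infty$.

\begin{dfn}[Rate]
Let $\beta(j,x)$ be the probability that $x$ is an option of role $j$ of $f$ when the other rankings are i.i.d.\ from $\pi$. Let $\alpha(j)=\sum_x\beta(j,x)$. Put
\[
a=\frac1n\sum_j\ln\alpha(j),\qquad b=-\frac1{n^2}\sum_{j,x}\ln\beta(j,x),\qquad\rho(f)=\frac{a}{a+b}.
\]
\end{dfn}

The numbers $\alpha(j)$ are at least $1$ and average $(n+1)/2$, so $a>0$. Agents with distinct top items receive them, so every $\beta(j,x)$ is positive and $b$ is finite. When all agents rank $x$ first, only one has it as an option, so $b>0$.

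Informally, the dissenter earns $a$ for each type that she gives up, and spends $b$ for each type in which she insists on her favorite item. For $W\subseteq\{1,\dots,p\}$, let $\gamma_i=-b$ if $i\in W$ and $\gamma_i=a$ otherwise, and let $S_t=\gamma_1+\dots+\gamma_t$. She can \emph{secure} $W$ if some report gives her $h_i$ for all $i\in W$. Up to a small linear margin, this is possible exactly when her balance $S_t$ never turns negative.

\begin{thm}\label{thm:rate}
Fix $n$, $\pi$, a regular $f$, and $\varepsilon>0$. There is a constant $C$ such that the following hold in $\mathcal M(\pi,\theta)$, for any deterministic sets $W=W(p)$.
\begin{enumerate}
\item If $S_t\le-\varepsilon p$ for some $t$, then with high probability the dissenter cannot secure $W$.
\item If $S_t\ge\varepsilon p$ for all $t\in W$, and $\theta\ge C(\ln p)/p$, then with high probability she can secure $W$.
\end{enumerate}
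\end{thm}

\begin{cor}\label{cor:rate}
Fix $n$, $\pi$, a regular $f$, and $\varepsilon>0$. For every importance order, $K\le(\rho(f)+\varepsilon)p$ with high probability. There is a constant $C$ such that, for the reverse order and $\theta\ge C(\ln p)/p$, also $K\ge(\rho(f)-\varepsilon)p$ with high probability.
\end{cor}
\begin{proof}
Let $W$ index her $k$ most important types. Then $S_p=(a+b)(\rho(f)p-k)$. For the reverse order, this is the minimum of $S_t$ over $t\in W$. Apply Theorem~\ref{thm:rate}.
\end{proof}

Thus $K/p\to\rho(f)$ in probability when $\theta=1$. When $\theta=C(\ln p)/p$, with high probability every type has $O(\log p)$ parents, so the CP-nets have polynomial size.

We prepare the proof of Theorem~\ref{thm:rate} with some notation and three lemmas. The \emph{environment} of type $i$ is $(f_i,h_i)$. A \emph{step} for type $i$ is a pair $z_i=(q_i,x_i)$. Here $q_i=(q_{il})_{l=1}^m$ lists rankings for the conformers, and $x_i=(x_{il})_{l=1}^m$ lists their items in an allocation that the dissenter can induce against $q_i$. If $i\in W$, this allocation must give her $h_i$.

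Give the step weight $\prod_l\pi(q_{il})$. Let $w_i$ be the total weight of the steps for type $i$, and let $\mu_i$ be the weight divided by $w_i$. If the dissenter has role $j$, non-bossiness gives $w_i=\alpha(j)$ for $i\notin W$ and $w_i=\beta(j,h_i)$ for $i\in W$. Hence the variables $\ln w_i$ are independent and bounded, with means $\gamma_i$.

Fix $s<p$ with $W\subseteq\{s+1,\dots,p\}$. A \emph{start} $y$ is an allocation of the first $s$ types, and a \emph{trace} is a sequence of steps $z=(z_{s+1},\dots,z_p)$. The trace is \emph{valid from $y$} if each $q_{il}$ is the row selected by $l$'s items in $(y,x_{s+1},\dots,x_{i-1})$. Valid traces correspond one-to-one to the ways of continuing from $y$ that secure $W$. Put
\[
w=\prod_{i>s}w_i,\qquad \mu=\prod_{i>s}\mu_i,\qquad X_y=\frac{\#\{\text{traces valid from }y\}}{w}.
\]
The variable $X_y$ depends only on the environments, parent sets and rows of the types after $s$.

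Given the environments and parent sets, $z$ is valid with probability $w\mu(z)$, so $\E X_y=1$. Call $(i,l)$ \emph{shared} by $(y,z)$ and $(y',z')$ if they select the same row of $l$'s table for $D_i$. Under the same conditioning,
\begin{equation}\label{eq:pair}
\Pr(z'\text{ valid from }y'\mid z\text{ valid from }y)=w\mu(z')\prod_{(i,l)\text{ shared}}\frac{\one\{q'_{il}=q_{il}\}}{\pi(q_{il})}.
\end{equation}

\begin{lem}\label{lem:starts}
There is a constant $\kappa>0$ with the following property. Call two starts \emph{separated} if every conformer has different items in them in at least $\kappa s$ types. Then $M$ independent uniformly random sequences of $s$ reports produce pairwise separated starts with probability at least $1-M^2me^{-\kappa s}$.
\end{lem}
\begin{proof}
At some profile, some role $j$ has two options. So two reports of $j$ give different items to some other role $j'$. Fix two of the sequences and a conformer $l$, and condition on the parent sets and the rounds before $i$. With probability at least $c_0=(n!)^{-3}\pi_{\min}^{2m}$, all of the following happen in round $i$: the dissenter and $l$ have roles $j$ and $j'$, the conformers' rows match this profile in both runs, and the two sequences contain the two reports. Then $l$'s items differ. By the Chernoff bound, they differ in fewer than $c_0s/2$ rounds with probability at most $e^{-c_0s/8}$. Take $\kappa=c_0/8$ and apply a union bound.
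\end{proof}

\begin{lem}\label{lem:pairs}
If $y$ and $y'$ are separated, then given the environments,
\[
\E[X_yX_{y'}]\le\big(1+(1-\theta)^{\kappa s}/\pi_{\min}\big)^{mp}.
\]
\end{lem}
\begin{proof}
A pair $(i,l)$ is shared only if the parents of $D_i$ for $l$ avoid all the types in which $y$ and $y'$ differ for $l$. These events are independent, each has probability at most $(1-\theta)^{\kappa s}$, and each contributes a factor of at most $1/\pi_{\min}$ to \eqref{eq:pair}. Sum over $z$ and $z'$.
\end{proof}

Traces from the same start are harder to handle, because they may agree for some conformers long after they have diverged for others. The next lemma shows that this causes no exponential clustering.

\begin{lem}\label{lem:cluster}
For every $\eta>0$ there is a constant $C$ such that, if $\theta\ge C(\ln p)/p$ and $S_t\ge S_s$ for all $t\ge s$, then $\E[X_y\one\{X_y>e^{5\eta p}\}]\to0$, uniformly in $s$, $y$ and $W$.
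\end{lem}
\begin{proof}
Draw the environments and parent sets, then a trace $z$ from $\mu$, and then the rows conditionally on $z$ being valid from $y$. In this \emph{planted} model, the instance has density $X_y$ with respect to the original model. So we must show that $X_y\le e^{5\eta p}$ with high probability in the planted model.

\step{1} We classify traces by how they leave $z$.

Let $d=\lceil\delta p\rceil$, with $\delta>0$ chosen below. The \emph{pattern} of a trace $z'$ is $\Delta=(\Delta_1,\dots,\Delta_m)$, where $\Delta_l$ consists of the first $d$ indices $i$ with $x'_{il}\ne x_{il}$, or of all of them if there are fewer. Let $X^\Delta$ be the contribution to $X_y$ of the traces with pattern $\Delta$.

Fix $\Delta$. Put $t_l=\max\Delta_l$ if $|\Delta_l|=d$, and $t_l=p$ otherwise. Call $(i,l)$ \emph{blind} if no parent of $D_i$ for $l$ has its index in $\Delta_l$. For $i>s$ let
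\[
B_i=\{l: i\le t_l,\ i\notin\Delta_l\},\qquad A_i=\{l\in B_i:(i,l)\text{ is blind}\}.
\]
Let $z'$ have pattern $\Delta$. If $l\in B_i$, then $x'_{il}=x_{il}$, and $(i,l)$ is shared exactly when $l\in A_i$. At most $md$ pairs have $i\in\Delta_l$. The remaining pairs have $i>t_l$, and are shared only if they are blind. Summing \eqref{eq:pair} over $z'$ gives
\begin{equation}\label{eq:pattern}
\E[X^\Delta\mid\text{environments, parent sets},z]\le\pi_{\min}^{-md}\;Y\prod_{i>s}F_i .
\end{equation}
Here $Y$ is $1/\pi_{\min}$ raised to the number of blind pairs with $i>t_l$, and
\[
F_i=\frac{\mu_i\{(q',x'):\ q'_l=q_{il}\text{ for }l\in A_i,\ x'_l=x_{il}\text{ for }l\in B_i\}}{\prod_{l\in A_i}\pi(q_{il})}.
\]

\step{2} We bound the mean of $\ln F_i$.

\begin{claim}\label{cl:han}
Given the parent sets, $\E\ln F_i\le-\gamma_i|B_i|/m$.
\end{claim}
\begin{proof}
Write $A=A_i$ and $B=B_i$. First fix the environment of type $i$, and let $(q,x)$ have law $\mu_i$. Write $H$ for entropy. Put $c_l=-\E\ln\pi(q_l)$, so that $c_l\ge H(q_l)$ by Gibbs' inequality. By subadditivity,
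\[
-\E\ln F_i=H(q_A,x_B)-\sum_{l\in A}c_l\ \ge\ H(q_B,x_B)-\sum_{l\in B}c_l\ =:\ g(B).
\]
Since $\mu_i(q,x)=\prod_l\pi(q_l)/w_i$ on its support, $g(\{1,\dots,m\})=\ln w_i$.

Han's inequality~\citep{Han78} states that, among $m$ discrete random variables, the average entropy of a subset of size $j$ is at least $j/m$ times the joint entropy. Apply it to the pairs $(q_l,x_l)$. The average of $g$ over the sets of size $|B|$ is then at least $(|B|/m)\ln w_i$.

Now average over the environment. Its law is invariant under renaming the conformers, so $\E g(B)$ depends only on $|B|$. Hence $\E g(B)\ge\gamma_i|B|/m$.
\end{proof}

The hypothesis on the balance gives
\[
\sum_{i>s}\gamma_i|B_i|=\sum_l\Big(S_{t_l}-S_s-\sum_{i\in\Delta_l}\gamma_i\Big)\ge-mda .
\]
So, given the parent sets, $\sum_i\ln F_i$ has mean at most $da$.

\step{3} We take a union bound over patterns.

Given the parent sets, the $\ln F_i$ are independent and take values in a finite set that depends only on $f$ and $\pi$. If $da\le\eta p/2$, Hoeffding's inequality gives $\prod_iF_i\le e^{\eta p}$ except with probability $e^{-cp}$. The constant $c\in(0,\eta]$ does not depend on $\delta$.

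Choose $\delta$ so small that, for large $p$,
\[
da\le\eta p/2,\qquad\pi_{\min}^{-md}\le e^{\eta p},\qquad\Big(\sum_{j\le d}\binom pj\Big)^m\le e^{cp/2}.
\]
The last inequality bounds the number of patterns. With $C=2/\delta$, we have $\E Y\le(1+(1-\theta)^d/\pi_{\min})^{mp}\le2$ for large $p$. Apply Markov's inequality to $Y$ and to \eqref{eq:pattern}. This gives $X^\Delta\le e^{4\eta p}$ except with probability $e^{-cp}+3e^{-\eta p}\le4e^{-cp}$. Summing over patterns, $X_y\le e^{5\eta p}$ except with probability $4e^{-cp/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(1) Consider only the first $t$ types, and take $s=0$. Given the environments, the expected number of valid traces is $\prod_{i\le t}w_i$. By Hoeffding's inequality, this is at most $e^{-\varepsilon p/2}$ with high probability. Apply Markov's inequality.

(2) We may assume $W\ne\emptyset$. Let $s=\lfloor\varepsilon p/a\rfloor$. The hypothesis implies that every element of $W$ exceeds $s$. Since $S_s=as\le\varepsilon p$ and the balance rises outside $W$, we have $S_t\ge S_s$ for all $t\ge s$.

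Let $M=\lceil e^{\kappa s/3}\rceil$. By Lemma~\ref{lem:starts}, with high probability $M$ random sequences of reports produce pairwise separated starts. Condition on these starts, which are independent of the later types. Let $\eta=\kappa\varepsilon/(30a)$, so that $e^{5\eta p}=o(M)$. Let $Z$ be the sum of $X_y\one\{X_y\le e^{5\eta p}\}$ over the $M$ starts.

Take $C$ large enough for Lemma~\ref{lem:cluster}, and so that $(1-\theta)^{\kappa s}\le p^{-2}$ for large $p$. Lemmas~\ref{lem:pairs} and~\ref{lem:cluster} give
\[
\E Z=(1-o(1))M,\qquad\E Z^2\le Me^{5\eta p}+(1+o(1))M^2 .
\]
Hence $\Pr(Z>0)\ge(\E Z)^2/\E Z^2\to1$. When $Z>0$, the dissenter can secure $W$.
\end{proof}

Having computed the rate, we can compare local mechanisms.

\begin{thm}\label{thm:sd}
For every $n\ge2$, every $\pi$ with full support, and every regular $f$,
\[
\rho(\SD)\le\rho(f)\le\log_n\frac{n+1}{2},
\]
and $\rho(f)=\rho(\SD)$ if and only if $f$ is a serial dictatorship. For uniform $\pi$,
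\[
\rho(\SD)=\frac{\ln(n!)}{n\ln n},\qquad
\rho(\TTC)=\frac{\ln\frac{n+1}2}{\ln\frac{n+1}2+\frac{n-1}{n}\ln2}.
\]
\end{thm}
\begin{proof}
Draw the rankings of all roles independently from $\pi$, and let $V_x$ be the set of roles that have $x$ as an option. A uniformly random set of $k$ roles avoids $V_x$ with probability $\E\binom{n-|V_x|}{k}/\binom nk$. By Lemma~\ref{lem:options}, this is the probability that none of $k$ given agents receives $x$ when they all move it to the top and roles are random. By equivalence, it is the same for every regular $f$. These binomial moments determine the law of $|V_x|$, which therefore does not depend on $f$.

For any set $U$ of $k$ roles,
\begin{equation}\label{eq:major}
\sum_{j\in U}\beta(j,x)=\E|U\cap V_x|\ge\E(|V_x|-n+k)_+ ,
\end{equation}
with equality when $k=n$. Under SD, $V_x$ is an initial segment of the picking order, so equality holds whenever $U$ consists of the last $k$ roles. Hence the vector $\beta(\cdot,x)$ of SD majorizes that of $f$. Summing \eqref{eq:major} over $x$ shows the same for $\alpha$. By Karamata's inequality for the logarithm, $a(f)\ge a(\SD)$ and $b(f)\le b(\SD)$. So $\rho(f)\ge\rho(\SD)$.

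Suppose that the rates are equal. Then $a(f)=a(\SD)$, and by strict concavity we can number the roles so that $f$ and SD have the same vector $\alpha$. Thus \eqref{eq:major} is tight for all $x$ and $k$ when $U$ consists of the last $k$ roles. Since $\pi$ has full support, $|U\cap V_x|=(|V_x|-n+k)_+$ at every profile. Taking $k=n-|V_x|$ shows that $V_x$ is always an initial segment. So every item held by role $j$ or by a later role is an option of $j$. She therefore receives her best item among those not held by earlier roles, and $f$ is a serial dictatorship.

The averages of $\alpha$ and $\beta$ are $\frac{n+1}2$ and $\frac{n+1}{2n}$. Jensen's inequality gives $a\le\ln\frac{n+1}2$ and $b\ge\ln\frac{2n}{n+1}$, which proves the upper bound.

Let $\pi$ be uniform. For position $j$ of SD, $\alpha(j)=n-j+1$ and $\beta(j,x)=\alpha(j)/n$. So $a=\ln(n!)/n$ and $a+b=\ln n$. Under TTC, $\beta(j,x)=1$ when $x$ is $j$'s endowment. The other values are equal by symmetry, and the known average forces them to be $1/2$. So $a=\ln\frac{n+1}2$ and $b=\frac{n-1}n\ln2$.
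\end{proof}

For uniform $\pi$ and large $n$, the fraction $1-\rho$ of types that the dissenter gives up is $(1+o(1))/\ln n$ under SD and $(\ln2+o(1))/\ln n$ under TTC.

Finally, we ask what the dissenter can achieve with limited effort. A \emph{random guess for $k$} submits independent uniform rankings for the first $p-k$ types, and ranks $h_i$ first in each of the others.

\begin{thm}\label{thm:effort}
Fix $n$, $\pi$, a regular $f$, and $0<\varepsilon<1$. Let the dissenter have the reverse importance order, and let $M=M(p)\to\infty$ with $\ln M=o(p)$.
\begin{enumerate}
\item Let $k=\lfloor(1-\varepsilon)(\ln M)/b\rfloor$. There is a constant $C$ such that if $\theta\ge C(\ln p)/p$, then with high probability one of $M$ independent random guesses for $k$ scores at least $k$.
\item Let $k=\lceil(1+\varepsilon)m(\ln M)/b\rceil$ and $\theta=1$. Any algorithm that knows the environments, reads at most $M$ rows adaptively, and then outputs a report, scores less than $k$ with high probability.
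\end{enumerate}
\end{thm}
\begin{proof}
In both parts let $s=p-k$ and $W=\{s+1,\dots,p\}$. By non-bossiness, at most one trace is valid from any start. So $X_y\in\{0,1/w\}$, and given the environments, $\Pr(X_y>0)=w$. By the law of large numbers, $(\ln w)/k\to-b$ in probability.

(1) By Lemma~\ref{lem:starts}, the guesses produce pairwise separated starts with high probability. A guess with start $y$ scores at least $k$ if $X_y>0$. Take $C=4/\kappa$, and condition on the starts and the environments. By Lemma~\ref{lem:pairs}, the sum of the $M$ variables $X_y$ has mean $M$ and second moment at most $M/w+(1+o(1))M^2$. Since $Mw\to\infty$ in probability, the sum is positive with high probability.

(2) Reveal all rows of the first $s$ types for free. Reveal a whole subtable at depth $s$ when the algorithm first reads from it, or when its output leads to it. At most $M+1$ subtables of each conformer are revealed, and each is independent of everything seen before. We may therefore draw $M+1$ i.i.d.\ subtables per conformer in advance and hand them out on demand. A score of at least $k$ requires that one of the $(M+1)^m$ ways of choosing one subtable per conformer admits a valid trace. Given the environments, this has probability at most $(M+1)^mw$, which tends to $0$ in probability.
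\end{proof}

Evaluating a guess reads at most $mp$ rows. So for $\theta=1$ and a budget of $p^c$ rows with $c>1$, the best attainable score is $\Theta(\log p)$. Together with Proposition~\ref{prop:truth}, part (1) also shows that any unbounded number of guesses finds a beneficial manipulation with high probability.

\section{Conclusion and Future Work}
We measured what one informed agent gains, on random instances, from ranking the types against the order of a sequential mechanism. For fixed $n$ under impartial culture, her score is bounded in expectation when she is truthful, logarithmic in $p$ when she reads polynomially many rows, and linear in $p$ when she optimizes. No choice of regular local mechanisms and no market size removes the linear gain, and serial dictatorships minimize its rate.

Several questions remain. Our exact rate is for fixed $n$, and we do not know the best constant when $n$ grows much faster than $p$. The two bounds of Theorem~\ref{thm:effort} match only for two agents. It would also be interesting to treat several competing dissenters, and role lotteries that stay secret until their round.

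\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:depth}}
\begin{proof}
(1) Let $U$ be the set of conformers $l$ who rank $x$ above $f(P^\downarrow)(l)$ in $P$. For $l\in U$, the position of $x$ in $P$ is at most the position of $f(P^\downarrow)(l)$ in her lowered ranking. The hypothesis then forces $l\notin V_x(P^\downarrow)$. By Lemma~\ref{lem:options}, $f((P^\downarrow)^U)=f(P^\downarrow)$. Every agent ranks the same set of items above her item in $P$ as in $(P^\downarrow)^U$. Monotonicity gives $f(P)=f(P^\downarrow)$.

(2) Modify $P^\downarrow$ by moving $x$ to position $j$ in $l$'s ranking. Her best option other than $x$ is $f(P^\downarrow)(l)$, so she now receives $x$ if and only if $d_l\ge j$. By equivalence, we may compute the probability of this event for SD.

The other conformers rank $x$ last, so none of them takes it before the dissenter's turn. Hence $l$ receives $x$ exactly when she precedes the dissenter and her top $j-1$ items are gone. She has position $t$ and precedes the dissenter with probability $(n-t)/(nm)$. In that case, $t-1$ of the $m$ items other than $x$ are gone, independently of her ranking. Therefore
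\[
\Pr(d_l\ge j)=\sum_{t=1}^n\frac{n-t}{nm}\cdot\frac{\binom{t-1}{j-1}}{\binom m{j-1}}
=\frac{\binom n{j+1}}{nm\binom m{j-1}}=\frac{n-j}{mj(j+1)}.
\]
The middle equality counts the $(j+1)$-subsets of $\{1,\dots,n\}$ by their second largest element.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}
\begin{proof}
We first show that $\Pr(\xi_1\ge t)\le t^{-2}$ for all $t>0$. Let $j\in\{1,\dots,m\}$ be least with $m\ln\frac n{n-j}\ge t$; if there is no such $j$, the probability is zero. The inequality $\ln v\le(v-1)/\sqrt v$ for $v\ge1$ gives $t^2\le\frac{m^2j^2}{n(n-j)}$. Hence
\[
t^2\Pr(\xi_1\ge t)\le\frac{m^2j^2}{n(n-j)}\cdot\frac{n-j}{mj(j+1)}\le1 .
\]

Now let $t\ge4k$ and $\zeta_i=\min(\xi_i,t)$. Integrating the tail bound gives
\[
\E\zeta_i\le2,\qquad\E\zeta_i^2\le1+2\ln t\le2\sqrt t,\qquad\E\zeta_i^4\le2t^2 .
\]
Since $\zeta_i\ge0$, we have $\E(\zeta_i-\E\zeta_i)^4\le2\E\zeta_i^4\le4t^2$. So the fourth central moment of $\sum_i\zeta_i$ is at most $4kt^2+3(2k\sqrt t)^2\le7kt^2$.

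If $\sum_i\xi_i\ge t$, then $\sum_i\zeta_i\ge t$, and this sum exceeds its mean by at least $t/2$. Markov's inequality gives $\Pr(\sum_i\xi_i\ge t)\le112k/t^2$. Integrating over $t\ge L$ completes the proof.
\end{proof}

\end{document}
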